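# Admissible estimation of the variance of a scale mixture of normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the variance of a scale mixture of normal distributions with unknown mean, under squared error loss and entropy loss. The classical improvements on the best affine equivariant estimator (BAEE) are known to carry over from the normal model. We show that admissibility does not. The Brewster–Zidek estimator is admissible if and only if the mixing distribution is degenerate. Moreover, for a regular mixing density and all large samples, every minimax estimator that never exceeds the BAEE is inadmissible, whether or not it is equivariant. An admissible improvement must therefore sometimes inflate the BAEE. When the mixing is weak relative to the sample size, we construct a generalized Bayes shrinkage estimator that is admissible and minimax. For the multivariate $t$ distribution with $\nu$ degrees of freedom, the change between these two regimes occurs when the residual degrees of freedom are of order $\nu$. A consequence for the larger of two ordered variances is also given.

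## 1 Introduction

Measurements taken in a common environment, such as one laboratory run or one trading day, often share a random level of noise. Scale mixtures of normal distributions are the usual model for such data. In estimating the variance, one would like an estimator that improves upon the usual one and cannot itself be improved.

For the normal model this has been achieved. Stein (1964) showed that the BAEE is improved by shrinking it when the sample mean is small. Brown (1968), Brewster and Zidek (1974) and Strawderman (1974) found further improvements. Kubokawa (1994) gave a class containing the Stein and Brewster–Zidek estimators. Proskin (1985) proved that the Brewster–Zidek estimator is admissible. For recent work we refer to Maruyama (2026).

Petropoulos and Kourouklis (2005) obtained estimators of these types in mixture models. Maruyama and Strawderman (2013) proved, under entropy loss, that a monotone improvement in the normal model remains an improvement in every scale mixture, and they found a generalized Bayes estimator of this kind. Kourouklis (2026) showed for a family of convex losses that Kubokawa's class in the mixture model is a constant multiple of the normal class. Bajpai and Patra (2026) derived improved estimators for two mixtures with ordered variances and applied them to the multivariate $t$ distribution.

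For a single population, all the improved estimators in these works shrink the BAEE. As far as we know, no improved estimator has been proved admissible under a nondegenerate mixture. This article determines when shrinking can lead to an admissible estimator.

Given $\tau>0$, let
$$X\sim N_p\Big(\theta,\frac{\sigma^2}{\tau}I\Big)\quad\text{and}\quad S\sim\frac{\sigma^2}{\tau}\chi^2_m \tag{1.1}$$
be independent, where $p,m\ge1$ and $\tau$ has a known distribution $\Pi$. We estimate $\sigma^2$ under the following losses.

- Squared error loss: $L_1=(\delta/\sigma^2-1)^2$.
- Entropy loss: $L_2=\delta/\sigma^2-\ln(\delta/\sigma^2)-1$.

To treat them together, put
$$r=1\text{ for }L_1,\qquad r=0\text{ for }L_2,\qquad k=m+2r,\qquad n=k+p,$$
and assume $E_\Pi\tau^{-r-1}<\infty$. The BAEE is $E_\Pi(\tau^{-r})S/\{kE_\Pi(\tau^{-r-1})\}$. Multiplying $\tau$ by a constant only rescales the data, so we take these two moments to be equal. The BAEE is then $\delta_0=S/k$.

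The estimator $\delta_0$ is minimax with constant risk (Kiefer, 1957). Thus *minimax* means having risk nowhere larger than that of $\delta_0$. We call $\delta$ a *shrinkage estimator* if $\delta\le\delta_0$. Estimators are nonnegative, and admissibility always refers to the class of all estimators.

Put $U=\delta_0/\sigma^2$, $v=1/\tau$ and $\lambda=\|\theta\|^2/(2\sigma^2)$. **From now on, $E$ and $P$ refer to the law (1.1) reweighted in proportion to $U^r$.** Under this law
$$X=\theta+\sigma\sqrt v\,N,\qquad U=vG,\qquad Ev=1,$$
where $v$, $N\sim N_p(0,I)$ and $G\sim\chi^2_k/k$ are independent.

**Lemma 1.1.** Let $\delta=\phi\delta_0$ have finite risk, where $\phi$ is any statistic. Put $g=(1-\phi^{r+1})/(r+1)$ and $H(\phi)=\int_1^\phi t^{r-1}(t-1)\,dt$.

(i) The risk of $\delta$ minus that of $\delta_0$ is a fixed positive multiple of
$$RD=E[(1-U)g+H(\phi)].$$

(ii) Suppose that a bounded statistic $h$ and a constant $c>0$ satisfy, at every parameter point,
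$$J:=E[\phi^rh(U\phi-1)]>0\quad\text{and}\quad J\ge cE[\phi^rh^2].$$
Then $\delta\{1-(r+1)th\}^{1/(r+1)}$ has everywhere smaller risk than $\delta$ for small $t>0$.

**Proof:** Part (i) follows on expanding the losses. For (ii), note that $-\ln(1-x)$ and $1-\sqrt{1-2x}$ are at most $x+x^2$ for small $|x|$. Hence $RD$ changes by at most $-tJ+t^2E[\phi^rh^2]$. ∎

Section 2 shows that the classical improved estimators are inadmissible under every nondegenerate mixture. Section 3 contains the main result, which rules out all minimax shrinkage estimators in large samples. Section 4 constructs an admissible minimax shrinkage estimator for weak mixing. Section 5 combines these results for the multivariate $t$ distribution.

## 2 Inadmissibility of Brewster–Zidek type estimators

The following theorem holds for every sample size. Its second part allows $\delta$ to use additional data.

**Theorem 2.1.** Let $\Pi$ be nondegenerate.

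(i) Every estimator with $S/(k+p)\le\delta\le S/k$ is inadmissible.

(ii) More generally, let $T\ge0$ be a statistic with $E(T\mid\tau,X,S)\le\sigma^2/\tau$. Every estimator with finite risk and $S/(k+p)\le\delta\le b\delta_0+aT$, where $b>0$ and $0\le a<1$, is inadmissible.

**Proof:** It suffices to prove (ii). Let $W=\|X\|^2/(S+\|X\|^2)$ and $\mu=\lambda/v$. We use the Poisson representation of the noncentral chi-square law. Given $v$, the density of $W$ relative to its law $P_0$ at $\theta=0$ is $e^{-\mu}F(\mu W)$, where $F={}_1F_1(n/2;p/2;\cdot)$. Also
$$E(G\mid W,v)=\frac{1-W}{k}\Big\{n+2\mu W\frac{F'(\mu W)}{F(\mu W)}\Big\}.$$
Comparing coefficients gives $1\le F'/F\le n/p$. Therefore
$$\frac{1-W}{k}(nv+2\lambda W)\le E(U\mid W,v)\le\frac{1-W}{k}\,n(v+2\lambda). \tag{2.1}$$

Fix $\varepsilon\in(0,1/8)$ with $c_1:=a+4\varepsilon bn/k<1$. For $0<s\le p/(2n)$, set
$$I_0=(0,s),\qquad I_1=(1-4\varepsilon,1-3\varepsilon),\qquad I_2=(1-2\varepsilon,1-\varepsilon).$$
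Let $h_i=1\{W\in I_i\}/P_0(I_i)$ and $\ell_i=\ell_i(\mu)=E(h_i\mid v)$. We apply Lemma 1.1(ii) with
$$h=\phi^{-r}(Mh_0-h_1+\eta h_2),$$
choosing the positive constants $\eta,M,s$ in this order. By (2.1) and the bounds on $\delta$, we have $J\ge MJ_0+J_1+\eta J_2$, where
$$J_0=E[\{(1-s)v-1\}\ell_0],\quad J_1=E[\{1-c_1(v+2\lambda)\}\ell_1],\quad J_2=E[\{\tfrac{\varepsilon}{n}(v+\lambda)-1\}\ell_2].$$
The functions $J_1,J_2$ are continuous in $\lambda$, and $J_1(0)>0$. Fix $\eta,\lambda_0,c_0>0$ such that $J_1+\eta J_2\ge c_0$ on $[0,\lambda_0]$.

Since $s\le p/(2n)$, the function $e^{\mu/2}\ell_0(\mu)$ is nonincreasing, and $e^{-\mu}\le\ell_0\le1$. The covariance inequality gives $E[v\ell_0]\ge E\ell_0$, so $J_0\ge-s$ for all $\lambda$. For $\lambda\ge\lambda_0$, the function $\ell_0(\lambda/v)e^{\lambda_0/(2v)}$ increases in $v$. Hence
$$\frac{E\ell_0}{E[v\ell_0]}\le\frac{Ee^{-\lambda_0/(2v)}}{E[ve^{-\lambda_0/(2v)}]}=:1-2\kappa .$$
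Here $\kappa>0$ because $\Pi$ is nondegenerate. Thus, if $s\le\kappa$,
$$J_0\ge\kappa E[v\ell_0]\ge\kappa E[ve^{-\lambda/v}]\qquad(\lambda\ge\lambda_0). \tag{2.2}$$

Let $\lambda_1=\max(\lambda_0,2n/\varepsilon)$. By (2.2), a large $M$ not depending on $s$ gives $J\ge1$ on $[\lambda_0,\lambda_1]$. Since $\ell_1/\ell_2\le e^{-\varepsilon\mu}$, we can enlarge $M$ so that
$$3(1+\mu)\ell_1\le\frac{M\kappa}{2}e^{-\mu}+\frac{\eta\varepsilon}{4n}(1+\mu)\ell_2\qquad(\mu\ge0).$$
For $\lambda\ge\lambda_1$ we have $J_1\ge-2E[(v+\lambda)\ell_1]$ and $J_2\ge\frac{\varepsilon}{2n}E[(v+\lambda)\ell_2]$. Multiplying the last display by $v$, we obtain
$$J\ge\frac{M\kappa}{2}E[v\ell_0]+E[(v+\lambda)\ell_1]+\frac{\eta\varepsilon}{4n}E[(v+\lambda)\ell_2]\ge cE[\ell_0+\ell_1+\ell_2].$$

Finally, require also $s\le c_0/(2M)$. Then $J\ge c_0/2$ on $[0,\lambda_0]$. The quantity $E[\phi^rh^2]$ is bounded, and it is at most a constant times $E[\ell_0+\ell_1+\ell_2]$. So Lemma 1.1(ii) applies. ∎

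The Brewster–Zidek estimator has $\phi_{BZ}(w)=1/E_{\theta=0}(G\mid W\le w)$, which lies in $[k/n,1]$. Kubokawa's class consists of the nondecreasing $\phi(W)$ with $\phi_{BZ}\le\phi\le1$.

**Corollary 2.2.** (i) The Brewster–Zidek estimator is admissible if and only if $\Pi$ is degenerate.

(ii) For nondegenerate $\Pi$, every member of Kubokawa's class is inadmissible. This includes the harmonic prior estimator of Maruyama and Strawderman (2013).

The "if" part of (i) is the known normal case. For both losses it also follows from Lemma 4.1 below.

### 2.1 Estimation of $\sigma_2^2$

Bajpai and Patra (2026) observe two conditionally independent copies $(X_1,S_1)$, $(X_2,S_2)$ of (1.1). The copies share $\tau$, have dimensions $p,q$ and degrees of freedom $m_1,m_2$, and satisfy $\sigma_1\le\sigma_2$. With $k_2=m_2+2r$, their improved estimator of the larger variance is
$$\delta_{21}=\max\Big\{\frac{S_2}{k_2},\frac{S_1+S_2}{m_1+k_2}\Big\}.$$
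Taking $T=S_1/m_1$, $b=1$ and $a=m_1/(m_1+k_2)$ in Theorem 2.1 gives the following result.

**Corollary 2.3.** For nondegenerate $\Pi$, every estimator of $\sigma_2^2$ with $S_2/(k_2+q)\le\delta\le\delta_{21}$ is inadmissible, however it uses the two sample means.

## 3 Inadmissibility of all minimax shrinkage estimators

Theorem 2.1 leaves open the possibility of shrinking below $S/(k+p)$. We now exclude it in large samples. Assume that, for some $A\ge1$ and $0<d\le1$, the variable $\ln v$ has a density $\pi$ with
$$(1+e^t)\pi(t)\le\frac Ad\,e^{-|t|/(Ad)}. \tag{M}$$
The number $d$ measures the spread of the mixing law. Condition (M) holds when $\tau$ is gamma, inverse gamma or lognormal, provided $E_\Pi\tau^{-r-1}<\infty$.

Fix $b\ge0$, and let $\delta=\phi\delta_0$ be minimax with $\phi\le1+b/k$. In this section $c,C$ denote positive constants depending only on $p,A,b$. We suppose that $kd^2$ is large, so in particular $\phi\le2$. From (M) and the moments of the gamma law, for each fixed $j$,
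$$P(cd\le|\ln v|\le Cd)\ge\tfrac12,\qquad Ee^{j|\ln G|/d}\le C,\qquad E\ln^2G\le C/k. \tag{3.1}$$

Put $\tilde g=g+3b/k$, so that $|g|\le\tilde g\le C$. Since $d^2H/dg^2=\phi^{-r-2}\ge1/8$, we have $H\ge g^2/16$. Minimaxity and $EU=1$ then give
$$E[(1-U)\tilde g+\tilde g^2/32]\le b^2/k^2\quad\text{for all }\theta,\sigma. \tag{3.2}$$
We write $\tilde g(x,u)$ for the value of $\tilde g$ at $X=x$, $\ln\delta_0=u$. For functions on $\mathbb R^p$ define the norm
$$\|F\|_*=\sup|F|+\int\sup_{\|z'\|\ge\|z\|}|F(z')|\,dz .$$

The first lemma says that a minimax estimator of this kind can shrink only by $O(1/k)$ on average. Its proof uses a differential inequality in the spirit of Hodges and Lehmann (1951).

**Lemma 3.1.** For every $\theta$, every interval $I$ of length $d$ and every $F$,
$$\int_I\int|F(z)|\,\tilde g(\theta+e^{u/2}z,u)\,dz\,du\le\frac{Cd}{k}\|F\|_* .$$

**Proof:** Fix $\theta$ and put
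$$Q=\frac{S+\|X-\theta\|^2}{n},\qquad U^*=\frac Q{\sigma^2},\qquad Z_0=\frac{X-\theta}{\sqrt{\delta_0}},\qquad B=\frac{n}{k+\|Z_0\|^2}.$$
Then $U=U^*B$. The vector $Z_0$ is independent of $Q$ and has the $p$-variate Student density $t_k$. Also $EB=1$ and $\operatorname{Var}B=2p/\{k(n+2)\}$.

The function $\bar g(x)=E(B\tilde g\mid\ln Q=x)$ is bounded, nonnegative and free of $\sigma$. We have $\bar g^2\le3E(\tilde g^2\mid Q)$ and $(1-B)\tilde g\ge-\tilde g^2/64-16(1-B)^2$. So (3.2) implies, with $\varepsilon=C/k$,
$$E\big[(1-U^*)\bar g(\ln Q)+\bar g(\ln Q)^2/192\big]\le\varepsilon^2\quad\text{for all }\sigma. \tag{3.3}$$

Let $f$ be the density of $\ln U^*$ and let $K(t)=\int_{-\infty}^t(1-e^y)f(y)\,dy\ge0$. By Jensen's inequality and (3.1),
$$K(0)=\tfrac12E|U^*-1|\ge\tfrac12E|v-1|\ge cd.$$
Since $K(0)-K(t)\le|e^t-1|$, we get $K(t)\ge cd$ for $|t|\le cd$, after decreasing $c$. Moreover
$$cd^2\le V:=\int K=E[(v-1)\ln v]+\frac2n\le Cd^2,\qquad E|\ln U^*|\le Cd .$$

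Define $\mathcal B(x)=V^{-1}\int K(t)\bar g(x+t)\,dt$. With $x=\ln\sigma^2$, inequality (3.3) reads
$$V\mathcal B'(x)\ge\frac1{192}\int f(t)\,\bar g(x+t)^2\,dt-\varepsilon^2. \tag{3.4}$$
We claim that $s:=\sup\mathcal B\le C/k$. Suppose $s>0$. Since $\mathcal B'\ge-\varepsilon^2/V$, we have $\mathcal B\ge s/2$ on some interval $I'$ of length $\ell=sV/(4\varepsilon^2)$.

If $\ell<2E|\ln U^*|$, then $s\le C\varepsilon^2/d\le C/k$. Otherwise
$$\ell^{-1}\int_{I'}\int f(t)\mathcal B(x+t)\,dt\,dx\ge s/4.$$
In this case integrate (3.4) over $I'+t'$ and average over $t'$ with density $K/V$. The left side is at most $Vs=4\varepsilon^2\ell$. By Jensen's inequality the right side is at least $\ell\{(s/4)^2/192-\varepsilon^2\}$. Thus $s\le C\varepsilon$, and the claim follows.

Since $\ln Q=u-\ln B$, the claim gives, for every $x$,
$$\iint K(u-\ln B(z)-x)\,B(z)t_k(z)\,\tilde g(\theta+e^{u/2}z,u)\,dz\,du\le Cd^2/k .$$
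For $\|z\|\le1$ we have $Bt_k\ge c$ and $|\ln B|\le C/k$, which is small compared with $d$. Cover $I$ by boundedly many short intervals and use the lower bound on $K$. This proves the lemma for the indicator of the unit ball, for every $\theta$.

For all $u\in I$ at once, the ball $\|x-\theta\|\le Re^{u/2}$ is covered by $C(1+R^p)$ fixed balls of radius $e^{\inf I/2}$. Thus the indicator of $\|z\|\le R$ gives at most $C(1+R^p)d/k$. Integrating over the level sets of the decreasing radial majorant of $|F|$ completes the proof. ∎

Next we construct the direction of improvement. Let $\gamma_s$ be the $N_p(0,sI)$ density and put $\beta=1/(2A)$. For a smooth $\psi$ with $\psi,\psi'$ bounded, define $\mathcal A\psi(\zeta)=E\psi(\|a+N\|^2/2)$, where $\zeta=\|a\|^2/2$. The Poisson representation and integration by parts give
$$(\mathcal A\psi)'(\zeta)=E\psi'(Y_\zeta),\qquad 2Y_\zeta\sim\chi^2_{p+2}(2\zeta). \tag{3.5}$$
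Put $w(\zeta)=E(1+Y_\zeta)^{-1-\beta}$. By Jensen's inequality $w(\zeta)\ge c(1+\zeta)^{-1-\beta}$.

The next lemma was suggested by the uncertainty principle of Hardy (1933). Its essential feature is that $C$ does not depend on $M$.

**Lemma 3.2.** For every $M>0$ there is a smooth $\psi$, with $\psi^{(i)}(y)=O((1+y)^{-\beta-i})$ for $i=0,1,2$, such that $h(z)=\psi(\|z\|^2/2)$ satisfies
$$\|h\gamma_1\|_*\le C,\qquad(\mathcal A\psi)'(0)\le-M,\qquad(\mathcal A\psi)'\le-2w\ \text{ on }[0,\infty).$$

**Proof:** For $0<t<1$, the function $h_t=\gamma_{1-t}/\gamma_1$ satisfies $Eh_t(a+N)=e^{-t\zeta}$. For a polynomial $R$, let $h_R=R(-\partial_t)h_t|_{t=1/2}$. This is a polynomial in $\|z\|^2$ times $e^{-\|z\|^2/2}$. With $s=\|\xi\|^2/2$,
$$\Psi_R(\zeta):=Eh_R(a+N)=R(\zeta)e^{-\zeta/2},\qquad\widehat{h_R\gamma_1}(\xi)=R(-s)e^{-s/2}.$$
So the mean of $h_R$ depends on $R$ on the positive axis, while the size of $h_R\gamma_1$ is controlled by $R$ on the negative axis. We prescribe the two separately.

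Choose $F\in C^\infty(\mathbb R)$ with $F(\zeta)=-e^{M\zeta}$ for $\zeta\le0$, $F=0$ for $\zeta\ge1$, and $F'\le3$. Put $\chi(\zeta)=F(\zeta)e^{\zeta/2}$. By Bernstein's (1924) theorem, every bounded continuous function on $\mathbb R$ is a limit of polynomials in the norm $\sup e^{-|\zeta|/4}|\cdot|$. Approximate $\chi^{(p+1)}$ in this way and integrate $p+1$ times from $0$. For any $\varepsilon>0$ this gives an $R$ with $R(0)=\chi(0)$, $R'(0)=\chi'(0)$ and
$$|R^{(i)}(\zeta)-\chi^{(i)}(\zeta)|\le\varepsilon e^{|\zeta|/4}\qquad(i\le p+1).$$
For small $\varepsilon$ it follows that $\Psi_R'(0)=-M$ and $\Psi_R'\le5e^{-\zeta/4}$ on $[0,\infty)$.

The Fourier transform of $h_R\gamma_1+\gamma_{M+1}$ is $(R-\chi)(-s)e^{-s/2}$. Its derivatives in $\xi$ up to order $p+1$ have $L^1$ norm at most $C\varepsilon$. Hence
$$|h_R\gamma_1+\gamma_{M+1}|\le C\varepsilon(1+\|z\|)^{-p-1}.$$
Since $\|\gamma_{M+1}\|_*\le2$, we get $\|h_R\gamma_1\|_*\le3$ for small $\varepsilon$.

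Finally, take $h=h_R+C_1(1+\|z\|^2/2)^{-\beta}$, where $C_1$ satisfies $(C_1\beta-2)w(\zeta)\ge5e^{-\zeta/4}$ for all $\zeta\ge0$. This constant does not depend on $M$, and (3.5) gives the result. ∎

**Theorem 3.3.** For each $p$, $A$ and $b\ge0$ there is a constant $C_*$ with the following property. If (M) holds and $md^2\ge C_*$, then every minimax estimator with $\delta\le(1+b/k)\delta_0$ is inadmissible. In particular, no shrinkage estimator is both admissible and minimax.

**Proof:** We apply Lemma 1.1(ii) to $h(Z)$, where $Z=X/\sqrt{\delta_0}$ and $h$ is from Lemma 3.2. Constants $C_h$ may depend on $h$, but not on $k$, $d$ or $\delta$. Rescaling preserves the hypotheses on $\delta$, so we may take $\sigma=1$. Then $Z=\theta U^{-1/2}+Z_0$ and $Z_0=N/\sqrt G$.

Put $\dot h=z\cdot\nabla h$. We use $|1-\phi^r|\le|1-\phi^{r+1}|\le2\tilde g$, the decomposition $U-1=(v-1)+v(G-1)$, and the identity $E[(G-1)F(G)]=\frac2kE[GF'(G)]$. They give
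$$J\ge E[(v-1)h(Z)]-\frac1kE[v\dot h(Z)]-2E[(1+U)|h(Z)|\tilde g]. \tag{3.6}$$
Both $h$ and $\dot h$ are Lipschitz and $O((1+\|z\|)^{-2\beta})$. So each of them satisfies
$$\begin{aligned}|h(\theta e^{-u/2}+z)-h(z)|&\le C_he^{\beta|u|}\lambda^\beta,\\ |h(\theta e^{-u/2}+z)|&\le C_he^{\beta|u|}(1+\|z\|)(1+\lambda)^{-\beta}.\end{aligned} \tag{3.7}$$

*The first term of (3.6).* We have $E(h(Z)\mid v)=\mathcal A\psi_k(\lambda/v)$, where $\psi_k(y)=E\psi(y/G)$. The derivative bounds on $\psi$ and (3.1) give
$$|\psi_k'(y)-\psi'(y)|\le C_hk^{-1/2}(1+y)^{-1-\beta}.$$
Thus $(\mathcal A\psi_k)'\le-w$ for large $k$. The variable $(v-1)\{\mathcal A\psi_k(\lambda/v)-\mathcal A\psi_k(\lambda)\}$ is then nonnegative. Restricting it to the event in (3.1), we get
$$E[(v-1)h(Z)]\ge cd^2\lambda(1+\lambda)^{-1-\beta}.$$

*The second term.* By (3.5), $-E\dot h(N)=-p(\mathcal A\psi)'(0)\ge pM$. By (M) and (3.1), $E[(1+v)e^{\beta|\ln U|}(1+\|Z_0\|)]\le C$. Hence (3.7) gives
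$$-E[v\dot h(Z)]\ge pM-C_h(\lambda^\beta+k^{-1/2}),\qquad E[v|\dot h(Z)|]+Eh(Z)^2\le C_h(1+\lambda)^{-\beta}.$$

*The third term.* Given $G$, the pair $(\ln U,Z_0)$ has density $\pi(u-\ln G)\gamma_{1/G}(z)$. Put $\tilde\gamma=E[e^{2|\ln G|/d}\gamma_{1/G}]$. By (M),
$$E[(1+U)|h(Z)|\tilde g]\le\frac Ad\iint e^{-|u|/(Ad)}|h(\theta e^{-u/2}+z)|\,\tilde\gamma(z)\,\tilde g(\theta+e^{u/2}z,u)\,dz\,du .$$
Differentiation in $\ln G$ shows that $\|\gamma_{1/G}-\gamma_1\|_*\le C|\ln G|e^{p|\ln G|}$. From (3.1) we obtain
$$\|h\tilde\gamma\|_*\le C+C_hk^{-1/2},\qquad\|(1+\|z\|)\tilde\gamma\|_*\le C.$$
Now use (3.7) and apply Lemma 3.1 on each interval $[jd,(j+1)d]$, $j\in\mathbb Z$. The resulting series converges because $\beta d\le1/(2A)$. Therefore
$$2kE[(1+U)|h(Z)|\tilde g]\le\min\big\{C_2+C_h(\lambda^\beta+k^{-1/2}),\ C_h(1+\lambda)^{-\beta}\big\},$$
where $C_2$ does not depend on $M$.

*Choice of constants.* Take $M=C_2+2$, which fixes $h$. There is then $\lambda_0>0$ such that $J\ge1/k$ for $\lambda\le\lambda_0$ and all large $k$. For $\lambda\ge\lambda_0$,
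$$J\ge\frac1k\Big(\frac{c\lambda_0}{1+\lambda_0}\,kd^2-C_h\Big)(1+\lambda)^{-\beta}.$$
So, once $kd^2$ is large enough, $J\ge k^{-1}(1+\lambda)^{-\beta}$ for all $\lambda$. Since $E[\phi^rh^2]\le C_h(1+\lambda)^{-\beta}$, Lemma 1.1(ii) applies. ∎

Admissible minimax estimators exist for every $m$. Indeed, the admissible rules form a complete class when the family is dominated, the action space is compact (here $[0,\infty]$) and the loss is nonnegative and lower semicontinuous (Le Cam, 1955). Since $b$ is arbitrary, Theorem 3.3 has the following consequence for these estimators.

**Corollary 3.4.** Fix $p$ and a mixing law satisfying (M). If $\delta^{(m)}$ is admissible and minimax for each $m$, then
$$m\cdot\operatorname*{ess\,sup}\big(\delta^{(m)}/\delta_0-1\big)\to\infty .$$

Thus the largest inflation is of higher order than the entire Stein correction, which is at most $p/m$.

## 4 An admissible improved estimator

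We now show that a lower bound on the sample size is necessary in Theorem 3.3. Measure the strength of the mixing by
$$\Delta=E[(v-1)^2(v^4+v^{-4})],$$
and assume that it is finite. For $\varepsilon,\eta\in[0,1]$, consider the prior
$$\theta\mid\sigma,\omega\sim N_p(0,\omega\sigma^2I),\qquad(\sigma^2,\omega)\sim\frac{d\sigma^2}{\sigma^2}\,\Lambda(d\omega), \tag{4.1}$$
where $\Lambda$ has an atom of mass $\varepsilon$ at $0$ and density $\{1-\varepsilon\eta(1+\omega)^{-1/4}\}/(1+\omega)$ on $(0,\infty)$.

Put $y=\|X\|^2/(2\delta_0)$ and $x=\ln y$. Primes now denote derivatives in $x$. At $\theta=0$, the variable $x$ has density
$$q(x)=y^{p/2}\tilde q(y),\qquad\tilde q(y)=c_k(1+2y/k)^{-n/2}.$$
Let $Q$ be its distribution function. Weighting by $G$ changes $q$ into $q+2q'/k$. Given $\omega$ and $v$, both densities are shifted by $s=\ln(1+\omega/v)$.

By Lemma 1.1(i), the generalized Bayes estimator has $\phi=1/E(U\mid X,S)$. Changing variables from $\omega$ to $s$, we obtain
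$$\delta_{\varepsilon,\eta}=\frac{f_0(x)}{f_1(x)+2f_1'(x)/k}\,\delta_0,\qquad f_j=\varepsilon q+\kappa_j*q . \tag{4.2}$$
Here, for $s>0$ and with $\rho=e^{-s}+v(1-e^{-s})$,
$$\kappa_j(s)=1+e^{-s}E[v^j(v-1)/\rho]-\varepsilon\eta e^{-s/4}E[v^{j+1}\rho^{-5/4}],\qquad j=0,1.$$
All kernels convolved with $q$ are supported on $s>0$.

The two functions inside the expectations have second $v$-derivatives bounded by $C(v^4+v^{-4})$, uniformly in $s$. Since $Ev=1$, Taylor's theorem gives
$$|\kappa_j(s)-(1-\varepsilon\eta e^{-s/4})|\le C\Delta e^{-s/4}. \tag{4.3}$$
For $v\equiv1$ and $\varepsilon=0$, formula (4.2) is the Brewster–Zidek estimator.

The next lemma uses the method of Blyth (1951) in the random effects model (4.1). Compare Portnoy (1971).

**Lemma 4.1.** If $\delta_{\varepsilon,\eta}\le\delta_0$, then $\delta_{\varepsilon,\eta}$ is admissible.

**Proof:** Let $\xi=(\ln\sigma^2,\ln(1+\omega))$ and $\hat\xi=(\ln\delta_0,x)$. Then
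$$R:=\|\hat\xi-\xi\|\le2|\ln v|+|\ln G|+|x-s|.$$
The bound has a law free of $\xi$ and has a finite exponential moment, also after weighting by $U$. For small $t>0$, multiply the prior by $w(\xi)=\exp\{-t(1+\|\xi\|)^t\}$, which makes it finite. The variable $\chi=\ln\{w(\xi)/w(\hat\xi)\}$ satisfies
$$|\chi|\le t^2R,\qquad|\chi|\le t^2(1+\|\xi\|)^{t-1}R(1+R).$$

Let $a_0$ and $a_1$ be the means of $w$ and $wU\phi$ under the posterior from (4.1). Recall that $U\phi$ has posterior mean one. Replacing $\phi$ by $\phi z$ lowers the $w$-weighted posterior loss by
$$\phi^r\int_1^z(a_0u^{r-1}-a_1u^r)\,du\le(a_0-a_1)^2/a_1 .$$
The right side is jointly convex in $(a_0,a_1)$. Apply Jensen's inequality to independent draws from the posterior and from its $U\phi$-weighted version. This bounds the right side by
$$4w(\hat\xi)\,E\big[(1+U\phi)\chi^2e^{3|\chi|}\mid X,S\big].$$

The prior of $\xi$ is at most Lebesgue measure on a half plane plus length on its boundary. Hence no estimator lowers the $w$-weighted Bayes risk by more than
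$$Ct^4\int_1^\infty u^{2t-1}e^{-tu^t}\,du\le Ct .$$

Suppose that $\delta_{\varepsilon,\eta}$ were dominated. The loss is strictly convex and the sampling laws are equivalent. So the average of $\delta_{\varepsilon,\eta}$ and the dominating estimator would have strictly smaller risk everywhere. Since $w\to1$ as $t\to0$, Fatou's lemma contradicts the bound $Ct$. ∎

**Theorem 4.2.** There are $\varepsilon,\eta,c_*>0$, depending only on $p$, with the following property. If $m\Delta\le c_*$, then $\delta_{\varepsilon,\eta}$ is an admissible shrinkage estimator with everywhere smaller risk than $\delta_0$.

**Proof:** Write $\phi=1/(1+2\Gamma/k)$, so that
$$\Gamma=\{f_1'+\tfrac k2(f_1-f_0)\}/f_0.$$
We compare $\Gamma$ with the Brewster–Zidek function $\Gamma_0=q/Q$. All constants below are independent of $k$ and $\Pi$. On bounded sets of $y$, this uniformity holds because $\tilde q$ and its derivatives converge as $k\to\infty$, the limit of $\tilde q$ being a multiple of $e^{-y}$.

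*Step 1: perturbation bounds.* We have $|q^{(i)}(x)|\le Ce^{-|x|/2}$ for $i\le2$. For $k\le4$ this holds because $q^{(i)}/q$ is bounded. For $k\ge5$ it follows from $|q^{(i)}|\le C(1+y)^2q$ and $\tilde q\le C(1+y)^{-(p+5)/2}$.

Introduce the submultiplicative norm
$$\|\Gamma\|_\circ=\sup_{y\ge0}(1+y)^{1/4}\{|\Gamma|+(1+y)|d\Gamma/dy|\}.$$
If $R=q$, or if $R=\kappa*q$ with $|\kappa(s)|\le e^{-s/4}$, then $\|R/Q\|_\circ+\|R'/Q\|_\circ\le C$. For $y\ge1$ this follows from the bounds on $q^{(i)}$. For $y\le1$ it follows by cancelling $y^{p/2}$ in
$$\kappa*q=y^{p/2}\int_0^\infty\kappa(s)e^{-ps/2}\tilde q(ye^{-s})\,ds.$$

Let $R_0=q-\eta\,(e^{-s/4}*q)$, $F=Q+\varepsilon R_0$ and $\Gamma_\varepsilon=F'/F$. By (4.3), for small $\varepsilon$ and $k\Delta$,
$$\|\Gamma_\varepsilon-\Gamma_0\|_\circ\le C\varepsilon,\qquad\|\Gamma-\Gamma_\varepsilon\|_\circ\le Ck\Delta. \tag{4.4}$$
Since $\Gamma_\varepsilon-\Gamma_0=\{\ln(1+\varepsilon R_0/Q)\}'$, we also have, uniformly in $x$,
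$$\Gamma=\Gamma_0+\varepsilon\Gamma_0'+O(\varepsilon\eta+\varepsilon^2+k\Delta). \tag{4.5}$$
Finally,
$$\frac1{\Gamma_0}=\int_0^1t^{p/2-1}\Big(\frac{k+2y}{k+2ty}\Big)^{n/2}dt.$$
This shows that $\Gamma_0$ and $-d\Gamma_0/dy$ have positive lower bounds on bounded sets of $y$.

*Step 2: the risk under normal sampling.* Put $\alpha(t)=(1+2t/k)^{-r-2}$. The gamma identity used in (3.6) gives
$$E[(1-G)g+H(\phi)\mid v]=\frac4{k^2}E(D\mid v),\qquad D=\alpha(\Gamma)\Gamma'+\int_0^\Gamma t\alpha(t)\,dt .$$
Let $T(x)=\int_x^\infty Dq$. The likelihood ratio of $x$ against $\theta=0$ is positive, bounded and nondecreasing. So $E(D\mid v)<0$ provided $T\le0$ and $T(-\infty)<0$.

Write $D_0,T_0$ for these functions when $\Gamma=\Gamma_0$. Differentiation verifies that
$$T_0(x)=-Q(x)\int_0^{\Gamma_0(x)}t\alpha(t)\,dt.$$
Thus $T_0<0$ on $\mathbb R$ and $T_0(-\infty)=0$. Integration by parts gives
$$T(-\infty)=\int\!\!\int_0^{\Gamma(x)}\alpha(t)\{tq(x)-q'(x)\}\,dt\,dx.$$
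Since $\Gamma_0q-q'=-Q\Gamma_0'$, (4.5) yields
$$T(-\infty)=-\varepsilon\int\alpha(\Gamma_0)Q\,(\Gamma_0')^2\,dx+O(\varepsilon\eta+\varepsilon^2+k\Delta).$$
The integral has a positive lower bound. Fix $\eta>0$ so small that
$$T(-\infty)\le-c\varepsilon+C(\varepsilon^2+k\Delta). \tag{4.6}$$

*Step 3: large $x$.* As $x\to\infty$, we have $R_0=-\eta M_ke^{-x/4}+O(e^{-x/2})$, and the expansion may be differentiated twice. Here $M_k=\int e^{x/4}q$ is bounded above and away from zero. Also $q'\le0$ for $y\ge p/2$. So there is an $x_2$, independent of small $\varepsilon$, such that on $[x_2,\infty)$
$$\Gamma_\varepsilon\ge c\varepsilon e^{-x/4},\qquad\Gamma_\varepsilon'+\Gamma_\varepsilon^2=F''/F\le-c\varepsilon e^{-x/4},\qquad\alpha(\Gamma)\ge\tfrac12 .$$
If $k\Delta$ is small compared with $\varepsilon$, then (4.4) gives $\Gamma>0$ and $\Gamma'<-\Gamma^2$ there. Hence $D<0$ and $T<0$ on $[x_2,\infty)$.

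*Step 4: the remaining $x$.* As $y\to0$, we have $\Gamma_0\to p/2$ and $\Gamma_0'\to0$. So there is an $x_1<x_2$ with $D_0\ge c$ on $(-\infty,x_1]$. Also $T_0\le-c$ on $[x_1,x_2]$.

Now fix $\varepsilon$ small, and then take $c_*$ small, noting that $k\le3m$. By (4.4) and (4.6):

- $\Gamma$ is positive and decreasing on $(-\infty,x_2]$;
- $T<0$ on $[x_1,x_2]$;
- $D>0$ on $(-\infty,x_1]$, so that $T\le T(-\infty)<0$ there.

Thus $E(D\mid v)<0$. Moreover $\phi$ is increasing and less than one.

*Step 5: the mixture.* This step is the argument of Maruyama and Strawderman (2013). We have
$$RD=E[(1-G)g+H(\phi)]+E[(1-v)Gg].$$
The first term is negative by Steps 2–4. Since $g$ decreases in $y$, the function $E(Gg\mid v)$ is nondecreasing in $v$. So the second term is nonpositive. Admissibility follows from Lemma 4.1. ∎

## 5 Application to the multivariate $t$ distribution

The choice $\tau\propto\chi^2_\nu$ gives the multivariate $t$ model. In this case the conditions of Theorems 3.3 and 4.2 match in order of magnitude.

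**Theorem 5.1.** For each $p$ there are constants $0<c_p<C_p$ such that the following hold for all $\nu\ge5$ and both losses.

(i) If $m\le c_p\nu$, the shrinkage estimator (4.2), with the constants of Theorem 4.2, is admissible and minimax.

(ii) If $m\ge C_p\nu$, no shrinkage estimator is both admissible and minimax.

(iii) For every $m$, the Brewster–Zidek estimator is inadmissible.

**Proof:** Put $a=\nu/2-r-1\ge1/2$. Then $a/v$ has the standard gamma law with shape $a+1$.

For large $\nu$ we have $E(v-1)^4\le C/\nu^2$ and $E(v^8+v^{-8})\le C$, so $\Delta\le C/\nu$. Since $1\le m\le c_p\nu$ forces $\nu$ to be large when $c_p$ is small, (i) follows from Theorem 4.2.

Let $\chi(t)=t+e^{-t}-1\ge c\min(t^2,|t|)$. Stirling's formula gives
$$(1+e^t)\pi(t)\le C\sqrt a\,(1+e^{-t})e^{-a\chi(t)}\le C\sqrt a\,e^{-a\chi(t)/2}\le C\sqrt a\,e^{-c\sqrt a|t|}.$$
Thus (M) holds with $d=\nu^{-1/2}$ and an absolute constant $A$, and (ii) follows from Theorem 3.3. Part (iii) is Corollary 2.2. ∎

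## 6 Conclusions

The classical improvements on the BAEE survive scale mixing, but their admissibility does not. Admissibility of the Brewster–Zidek estimator characterizes the normal law among its scale mixtures. Under condition (M) and in large samples, every admissible improvement must sometimes inflate the BAEE. For the multivariate $t$ distribution, admissible minimax shrinkage is possible when $m/\nu$ is small and impossible when it is large.

Some questions remain open. We have not evaluated the constants, and the value of $C_*$ produced by the proof is likely to be very large. Theorem 3.3 does not cover discrete mixing laws, although Theorem 2.1 does. We have no explicit admissible minimax estimator for large $m$. For two ordered variances we have proved only Corollary 2.3, and we do not know whether Theorem 3.3 extends to the smaller variance.
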